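# Minimising Multipliers in Signal Flow Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed signal flow graph with the fewest registers can be learnt in polynomial time. We show that finding the fewest *multipliers*, with prime-field scalars free, is undecidable. For closed graphs this holds, with labels from a fixed finite set, exactly when the field is not algebraic over its prime field. For graphs with several inputs and outputs it holds with unrestricted labels over every field of sufficiently large degree, including finite fields.

## 1 Introduction

A *signal flow graph* (SFG) is a circuit of adders, copiers, multipliers and registers acting on streams over a field $k$. It is *closed* (a cSFG) if it has no input and one output. Graphs with the same behaviour can use very different numbers of multipliers. For example, take

$$\frac{1}{1+\theta x+\dots+\theta^nx^n}=\frac{1-\theta x}{1-\theta^{n+1}x^{n+1}}.$$

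The left side suggests a cSFG with $n$ registers and $n$ multipliers. The right side gives a ring of $n+1$ registers with one multiplier, the numerator being stored in the initial register values.

Piotrovskaya, Lobski and Zanasi (2024) learn cSFGs from queries by treating them as weighted automata on one letter. Their hypothesis has the least possible number $n$ of registers, and it has $2n$ multipliers. Registers correspond to states, whose minimisation is well understood (see Kiefer et al., 2014). The number of multipliers depends on the wiring, which the automaton forgets. We ask whether a learner can minimise it instead.

Following Winograd (1980), we do not charge for scalars in the prime field $k_0$. In positive characteristic this changes nothing, since adders and copiers can replace such multipliers. We prove that the minimum cannot be computed, even from a full description of the target, in three settings:

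- closed graphs with labels from a fixed finite set, whenever $k$ is not algebraic over $k_0$, for example $k=\mathbb R$ (over all other fields the minimum is zero);
- graphs with one input, one output and labels from a fixed finite set, whenever $[k:k_0]$ is large enough;
- graphs with several inputs and outputs and *arbitrary* labels, whenever $[k:k_0]$ is large enough.

The last two cover $\mathbb F_{2^r}$ for all but finitely many $r$. The cause is that registers make all rational streams over $k_0$ available free of charge, so the choice of wiring can encode equations over $k_0(x)$.

Minimising additions in register-free linear circuits is NP-hard (Boyar et al., 2013). Minimising the occurrences of parameters in a system is studied in robust control (Cheng and De Moor, 1993), and has an automata-theoretic solution when the parameters do not commute (Beck and Doyle, 1995). Boege et al. (2026) prove undecidability for another measure that leaves degrees free, the least number of terms of a polynomial in an ideal. We know of no earlier undecidability result for the number of multipliers.

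The closest work is Shitov (2016), who encodes polynomial equations as rank-three matrix completion and then, following Derksen (2016), as tensor rank. Our Lemma 5 adapts his first step. The second does not transfer: a tensor decomposition over $k_0(x)$ may need labels depending on $x$, while a graph may chain its multipliers or put them in loops. We therefore give a different gadget, bound its cost in the presence of feedback, and show how to recover it from a single output stream.

## 2 Preliminaries

### 2.1 Rational Streams

We identify streams with power series in $x$. Put $K=k_0(x)$, and let $R\subset K$ be the ring of fractions $f/g$ with $f,g\in k_0[x]$ and $g(0)\ne0$. These are the rational streams over $k_0$. Elements of $k$ that are linearly independent over $k_0$ remain so over $K$, as one sees by clearing denominators and comparing coefficients.

### 2.2 Signal Flow Graphs

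A multiplier labelled $a\in k$ sends a stream $\upsilon$ to $a\upsilon$. A register with initial value $a\in k$ sends it to $a+x\upsilon$. Every cycle must contain a register. A graph computes an affine map on streams, whose linear part is its *transfer matrix*. Graphs computing the same map are *equivalent*.

Every matrix over $R$ is computed by an effectively constructible SFG over $k_0$ with zero initial values. Conversely, a graph whose multiplier labels lie in $k_0$ has its transfer matrix over $R$ (Rutten, 2005; Bonchi et al., 2017).

**Definition 1 (Cost).** A multiplier is *proper* if its label is not in $k_0$. The *cost* of a graph is its number of proper multipliers. For $\Gamma\subset k$, a *$\Gamma$-graph* is one whose proper multipliers have labels in $\Gamma$. Initial values are never restricted.

**Lemma 2.** Let $\Delta$ be the diagonal matrix of labels of the proper multipliers of a graph. There are matrices $A,B,C,D$ over $R$ such that its transfer matrix is

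$$A+B(I-\Delta D)^{-1}\Delta C.\tag{1}$$

If the graph is closed and computes $\sigma$, then $g\det(I-\Delta D)\,\sigma\in k[x]$ for some nonzero $g\in k_0[x]$.

*Proof.* Cut out the proper multipliers, and call their inputs $v$ and outputs $w$. On input $\xi$, the remaining graph gives $v=Dw+C\xi+f$ and output $A\xi+Bw+f'$. The entries of $f,f'$ come from the initial values and lie in the $k$-span of $R$. Every cycle contains a register, so $D|_{x=0}$ is strictly triangular in a suitable order, and $I-\Delta D$ is invertible. Solving $w=\Delta v$ by Cramer's rule gives both claims. ∎

### 2.3 Equations and Minors

We use two published results. The first is the negative solution of Hilbert's tenth problem over $K$.

**Theorem 3 (Denef, 1978; Pheidas, 1991; Videla, 1994).** For each prime field $k_0$ there is an integer $d$ such that no algorithm decides whether $d$ given polynomials over $k_0[x]$, of degree at most $d$ in $d$ unknowns, have a common zero in $K^d$.

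The three papers treat characteristic zero, odd characteristic and characteristic two. The fixed bound $d$ comes from applying their reductions to one Diophantine equation that defines an undecidable set (Matiyasevich, 1970). Its parameter $n$ then enters only as a coefficient, $n$ or $x^n$.

**Theorem 4 (special case of Loewy, 1986).** Let $H$ be a square matrix of size at least $4$ over a field, with all entries and all $2\times2$ minors nonzero. If $H'$ has the same principal minors as $H$, then $H'$ or its transpose equals $\Lambda H\Lambda^{-1}$ for an invertible diagonal $\Lambda$.

## 3 The Reduction

Fix $k_0$. An *instance* is a system as in Theorem 3, and it is *solvable* if it has a zero in $K^d$.

### 3.1 Partial Matrices

A *partial matrix* has some entries unspecified, and a *completion* fills them in. Elements of $K$ with a pole at $0$ cannot be wired, so solvable instances must give completions over $R$.

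**Lemma 5.** There are $m\ge3$, a set $E\subset[m]^2$, and an algorithm turning each instance into a partial $m\times m$ matrix $M$ over $k_0[x]$, unspecified exactly on $E$, such that:

1. if the instance is solvable, $M$ has a completion $M_1M_2$ with $M_1\in R^{m\times3}$ and $M_2\in R^{3\times m}$;
2. if $M$ has a completion of rank at most $3$ over $K$, the instance is solvable.

*Proof.* Homogenise the polynomials to degree $d$ with a new unknown $v$, and add the equation $vw=u^2+u+x$ in two further unknowns. Its right side is nonzero for all $u\in K$, since the degree of $u^2+u$ is even whenever it is positive. So a solution over $K$ has $v\neq0$ and solves the instance.

Conversely, clear denominators in a solution of the instance, so that $0\neq v\in k_0[x]$. By Hensel's lemma, $u^2+u+x$ has a root in $k_0[[x]]$. A long enough truncation $u$ of this root gives $w=(u^2+u+x)/v\in R$. So the new system has a solution over $R$.

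Introduce unknowns for all coefficients, monomials and partial sums. Call the unknowns $y_2,y_3,\dots$, and put $y_0=0$, $y_1=1$. The equations now have the forms $y_h=y_ly_i+y_j$ and $y_i=c$ with $c\in k_0[x]$. Only the constants $c$ depend on the instance.

Index the rows and columns of $M$ by the unit vectors $e_1,e_2,e_3$ together with

$$\text{rows: } a_i=(-y_i,1,0),\ \ r_{hl}=(-y_h,y_l,1);\qquad \text{columns: } b_l=(0,1,-y_l),\ \ c_{ij}=(1,y_i,y_j).$$

Specify an entry to be the dot product of its indices whenever this is a constant polynomial. In addition, set entry $(r_{hl},c_{ij})$ to $0$ for each equation $y_h=y_ly_i+y_j$, and entry $(a_i,e_1)$ to $-c$ for each equation $y_i=c$. Substituting a solution over $R$ proves (1).

For (2), factor the completion through $K^3$, assigning a vector to each row and column. The unit vectors index an identity block, so after a change of basis they are assigned to themselves. All constant coordinates are then as displayed. Define $y_i\in K$ by the vector assigned to $a_i$. The identically zero products

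$$a_i\cdot c_{ij},\quad r_{h1}\cdot c_{h0},\quad r_{h1}\cdot c_{0h},\quad r_{hl}\cdot c_{0h},\quad r_{j0}\cdot c_{ij},\quad r_{ll}\cdot c_{10},\quad r_{ll}\cdot b_l,\quad r_{hl}\cdot b_l,$$

taken in this order, force each remaining coordinate to be as displayed. The additional entries say that the $y_i$ solve the system. ∎

### 3.2 The Target Graphs

Let $M_0$ be $M$ with zeros on $E$. Take indeterminates $t=(t_1,\dots,t_m)$ and put $t_0=t_1+\dots+t_m$. Let $Q=\operatorname{diag}(t_0-t_b)_{b\in[m]}$, and let $P$ be the $m\times E$ matrix whose column $(a,b)$ is $t_be_a$. Define

$$T(t)=\begin{pmatrix}t_0M_0&P\\ Q&0\end{pmatrix},\qquad s=m+|E|+3.$$

To obtain a closed graph we put $T$ in a loop through many ports. Pad $T$ with zeros to size $n\times n$, and set

$$\rho=s+n,\qquad\kappa=2\rho+3,\qquad\Omega=[n]\times[s+3\kappa],\qquad\nu=|\Omega|,\qquad S=\nu+s.$$

The *type* of $u\in\Omega$ is its first coordinate. The following matrix will make it expensive to rescale the ports unequally.

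**Lemma 6.** There is an $\Omega\times\Omega$ matrix $G$ over $k_0[x]$, with nonzero entries and $2\times2$ minors, that has the following property. Let $J\subset\Omega$ with $|J|\ge3\kappa$, and let $(\lambda_u)_{u\in J}$ lie in an extension of $K$. If $((\lambda_u-\lambda_v)G_{uv})_{u,v\in J}$ has rank at most $\rho$, then $\lambda$ is constant outside a set of fewer than $\kappa$ indices.

*Proof.* Consider the $\kappa^2$ rational functions $(\alpha_i\cdot\beta_j)/(\gamma_i-\gamma'_j)$ for $i,j\in[\kappa]$, where $\alpha_i,\beta_j$ are vectors of length $\rho$. They involve $2\kappa(\rho+1)<\kappa^2$ indeterminates, so they satisfy a nonzero polynomial relation $\Phi$ over $k_0$. As $k_0[x]$ is infinite, we can choose $G$ with nonzero entries and $2\times2$ minors such that $\Phi$ vanishes on no $\kappa\times\kappa$ submatrix.

Suppose every level set of $\lambda$ misses at least $\kappa$ indices of $J$. Then some union of level sets and its complement both have size at least $\kappa$: take one level set of size at least $\kappa$ if possible, and otherwise add level sets until their size first reaches $\kappa$. This gives a $\kappa\times\kappa$ submatrix on which $\lambda_u\ne\lambda_v$ throughout. By the rank assumption, that submatrix of $G$ is a zero of $\Phi$, a contradiction. ∎

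Let $T^\Omega$ be the $\Omega\times\Omega$ matrix whose $(u,v)$ entry is the entry of $T$ at the types of $u$ and $v$. Take indeterminates $z_u$ for $u\in\Omega$, and put

$$H=G+T^\Omega,\qquad Z=\operatorname{diag}(z_u),\qquad p=\det(I-xZH).$$

Fix $o\in\Omega$, and let $p_o$ be the principal minor of $I-xZH$ omitting $o$. Both $p$ and $p_o$ have degree at most $2S$ in $(t,z)$.

Finally we substitute scalars. Let $\delta=9S^2+1$ and $N=\delta^{m+\nu}$. **Assume that $\theta\in k$ is such that $1,\theta,\dots,\theta^{N-1}$ are linearly independent over $k_0$.** List the $m+\nu$ indeterminates with $z_o$ last, and let $f^*$ denote the result of replacing the $j$th by $\theta^{\delta^{j-1}}$. Distinct monomials of degree below $\delta$ become distinct powers of $\theta$ with exponent below $N$. Hence

$$f\in K[t,z],\quad\deg f<\delta,\quad f^*=0\quad\Longrightarrow\quad f=0.\tag{2}$$

Let $\Gamma$ consist of the images of the linear forms $t_0$, $t_b$, $t_0-t_b$ and $z_u$, and put $\sigma=p_o^*/p^*$. The numbers $s,S,N$, the matrix $G$ and the set $\Gamma$ do not depend on the instance.

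**Lemma 7.** From an instance one can construct $\Gamma$-graphs computing (a) the matrix $T^*$, (b) multiplication by $\sigma$, and (c) the stream $\sigma$, the last being closed. If the instance is solvable, they have equivalent $\Gamma$-graphs of cost at most $s$, $S$ and $S$ respectively.

*Proof.* For (a), build $T^*$ entry by entry. Now suppose the instance is solvable, and let $F=M_1M_2-M_0$, which is over $R$ and supported on $E$. Write the inputs as $\xi_b$ for $b\in[m]$ and $\eta_{ab}$ for $(a,b)\in E$. With $s$ proper multipliers, compute

$$\omega_b=(t_0-t_b)^*\xi_b,\qquad\pi_{ab}=t_b^*(\eta_{ab}-F_{ab}\xi_b),\qquad\zeta=t_0^*M_2\xi.$$

The $\omega_b$ are the lower outputs. The upper outputs are obtained at no further cost:

$$(M_1\zeta)_a+\sum_{b:(a,b)\in E}(\pi_{ab}-F_{ab}\omega_b)=t_0^*(M_0\xi)_a+\sum_{b:(a,b)\in E}t_b^*\eta_{ab}.$$

Any graph for $T^*$ gives one for $H^*$ of the same cost: sum the inputs of each type, apply $T^*$, copy the outputs, and add $G\xi$. Feed output $u$ back to input $u$ through a multiplier $z_u^*$ and a register, which adds $\nu$ to the cost. Give the register at $o$ initial value $1$ and all others $0$. Then $\xi=e_o+xZ^*H^*\xi$, so $\xi_o=\sigma$ by Cramer's rule. This gives (c). For (b), replace that initial value by an input added after the register. ∎

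### 3.3 Correctness

We must show that unsolvable instances have no such cheap graphs. We use an algebraic relaxation of cost.

**Definition 8 (Order).** A matrix over an extension $L$ of $K$ has *order at most $r$* if it equals $A+BW^{-1}C$, where $W=W_0+U\Delta V$ is invertible, $\Delta$ is an $r\times r$ diagonal matrix over $L$, and $A,B,C,W_0,U,V$ are over $K$.

The matrix (1) has order at most the size of $\Delta$, as one sees by taking $W=\begin{pmatrix}I&-\Delta\\-D&I\end{pmatrix}$. Order does not increase under transposition, passing to submatrices, or adding or multiplying by matrices over $K$. Part 2 below adapts the substitution method (Pan, 1966; Hopcroft and Kerr, 1971) to feedback.

**Lemma 9.** Let $X$ have order at most $r$.

1. $X=A'+B'\Theta$, where $A',B'$ are over $K$, $B'$ has $r$ columns, and $\Theta$ is over $L$.
2. Suppose $X=\binom{X_1}{X_2}$, where $X_2$ has $h$ rows and no nontrivial $K$-linear combination of them has all entries in $K$. Then $h\le r$, and $X_1=\tilde X\binom{I}{X_2}$ for some $\tilde X$ of order at most $r-h$.

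*Proof.* (1) As $K$ is infinite, $W_1=W_0+U\Delta_1V$ is invertible for some diagonal $\Delta_1$ over $K$. Use
$$W^{-1}=W_1^{-1}-W_1^{-1}U(\Delta-\Delta_1)VW^{-1}$$
and take $B'=BW_1^{-1}U$.

(2) Write $X_i=A_i+B_iW^{-1}C$. We claim that $B_2W^{-1}U$ has rank $h$. Otherwise the linear system $\gamma W_0=\mu B_2$, $\gamma U=0$ has a solution over $L$ with $\mu\ne0$. It is defined over $K$, so it has such a solution over $K$. Then $\gamma W=\mu B_2$, and $\mu X_2=\mu A_2+\gamma C$ is over $K$, a contradiction.

Choose $J\subset[r]$ of size $h$ with $B_2W^{-1}U_J$ invertible. Here $U_J$ denotes the corresponding columns of $U$; define $V_J$ by rows and $\Delta_J$ by both. Put

$$W'=\begin{pmatrix}W-U_J\Delta_JV_J&U_J\\B_2&0\end{pmatrix}.$$

This has the form in Definition 8 with $r-h$ diagonal entries. A block column operation turns its upper left block into $W$, after which the Schur complement is $-B_2W^{-1}U_J$. So $W'$ is invertible. With $Y=W^{-1}C$ we have

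$$W'\binom{Y}{\Delta_JV_JY}=\begin{pmatrix}C&0\\-A_2&I\end{pmatrix}\binom{I}{X_2}.$$

We may therefore take $\tilde X=(A_1\ \ 0)+(B_1\ \ 0)\,W'^{-1}\begin{pmatrix}C&0\\-A_2&I\end{pmatrix}$. ∎

**Proposition 10.** Let $\tau\in L^m$ be a zero of no nonzero polynomial over $K$ of degree at most $8$. If $T(\tau)$ has order at most $s$, the instance is solvable.

*Proof.* The elements $1,\tau_1,\dots,\tau_m$ are linearly independent over $K$. So Lemma 9(2) applies to the $m$ rows $(Q(\tau)\ \ 0)$. It gives a matrix $(X'\ \ P(\tau)\ \ X'')$ of order at most $|E|+3$ with $\tau_0M_0=X'+X''Q(\tau)$.

For the same reason, the transpose of Lemma 9(2) applies to the $|E|$ columns of $P(\tau)$. It gives $(X'\ \ X'')=(I\ \ P(\tau))X$ with $X$ of order at most $3$. Write $X=A'+B'\Theta$ as in Lemma 9(1), and define polynomial matrices

$$Y(t)=(I\ \ P)B',\qquad F(t)=t_0M_0-(I\ \ P)A'\binom IQ.$$

Then $Y$ has three columns, and $F(\tau)=Y(\tau)\Theta\binom{I}{Q(\tau)}$.

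Let $r\le3$ be the rank of $Y(\tau)$. The minors of size $r+1$ of $(Y\ \ F)$ have degree at most $8$ and vanish at $\tau$, so they vanish identically. Since $Y(t)$ has rank at least $r$, we get $F=YY'$ for a matrix $Y'$ over $K(t)$.

Let $(a,b)\notin E$. Neither row $a$ of $P$ nor column $b$ of $Q$ involves $t_b$. Differentiating entry $(a,b)$ of $F=YY'$ with respect to $t_b$ therefore gives

$$M_{ab}=\sum_{j=1}^3Y_{aj}\,\frac{\partial Y'_{jb}}{\partial t_b}.$$

The first factor does not depend on $b$, and the second does not depend on $a$. So the right side defines a completion of rank at most $3$ over $K(t)$. Evaluate it at a point of $K^m$ where no denominator vanishes, and apply Lemma 5(2). ∎

We turn to graphs with one output. Given a $\Gamma$-graph, take $D$ from Lemma 2, and let $\Delta(t,z)$ be the diagonal matrix of the linear forms whose images are its proper labels. Put

$$q=\det(I-\Delta(t,z)D)\in K[t,z].$$

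This polynomial is nonzero, having constant term $1$.

**Lemma 11.** Suppose a $\Gamma$-graph of cost at most $S$ either (i) has transfer function $\sigma$, or (ii) is closed and computes $\sigma$, with $\theta$ transcendental over $k_0$. Then $p$ divides $q$ in $K[t,z]$.

*Proof.* First, $p$ is irreducible. It has degree exactly one in each $z_u$ and equals $1$ at $z=0$. In a nontrivial factorisation, both factors can be scaled to equal $1$ at $z=0$, and they involve disjoint nonempty sets of the $z_u$. If $z_u$ and $z_v$ belong to different factors, the coefficient of $z_uz_v$ in $p$ is the product of those of $z_u$ and $z_v$. This says $H_{uv}H_{vu}=0$, which fails at $t=0$.

Also, $p$ divides no nonzero polynomial free of $z_o$, such as $p_o$.

(i) By (1) and Cramer's rule, $\sigma=f^*/q^*$ with $f\in K[t,z]$ of degree at most $S$. The polynomial $qp_o-fp$ has degree at most $3S$ and image zero, so it is zero by (2). Hence $p\mid q$.

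(ii) By Lemma 2 there is a nonzero $g\in k_0[x]$ such that $f=gqp_o$ lies in $k_0[x][t,z]$ and $p^*\mid f^*$ in $k[x]$. Write $p=az_o+b$ and $f=\sum_{j\le3S}f_jz_o^j$, with $a,b,f_j$ free of $z_o$. In $k_0[x][t,z]$ we have

$$a^{3S}f\equiv r:=\sum_jf_j\,a^{3S-j}(-b)^j\pmod p.$$

Here $r$ is free of $z_o$ and has degree at most $3S+6S^2<\delta$ in $(t,z)$.

Thus $p^*\mid r^*$ in $k[x]$, and hence in $k_0(\theta)[x]$. Since $p^*=1$ at $x=0$, Gauss's lemma gives divisibility in $k_0[\theta,x]$. But $p$ involves the last indeterminate and $r$ does not, so

$$\deg_\theta r^*<\delta^{m+\nu-1}\le\deg_\theta p^*.$$

Therefore $r^*=0$, and $r=0$ by (2). So $p\mid a^{3S}gqp_o$, which gives $p\mid q$. ∎

**Proposition 12.** If a $\Gamma$-graph has cost at most $S$ and $p\mid q$, the instance is solvable.

*Proof.* Since $p\mid q$, each $z_u$ occurs in $\Delta$. As $S=\nu+s$, at most $s$ of them occur more than once, and at most $s$ entries of $\Delta$ are forms in $t$. Let $\Delta'$ be the block of the latter. Let $J$ be the set of $u$ for which $z_u$ occurs exactly once, and write $H_J$, and so on, for principal submatrices.

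Set $z_u=0$ for $u\notin J$. Taking a Schur complement turns $q$ into $\det(I-\Delta'D_{22})\det(I-Z_JH')$, where

$$H'=D_{11}+D_{12}(I-\Delta'D_{22})^{-1}\Delta'D_{21}$$

for suitable blocks $D_{ij}$ of $D$. The matrix $H'$ over $K(t)$ has three properties: its order is at most $s$, it is regular at $t=0$, and $H'-H'(0)$ has rank at most $s$. All three survive transposition and conjugation over $K$.

Now $\det(I-xZ_JH_J)$ divides $\det(I-Z_JH')$ in $K(t)[z]$. The first has degree one in each $z_u$ with $u\in J$, the second has degree at most one, and both have constant term $1$. They are therefore equal, so $H'$ and $xH_J$ have the same principal minors. Theorem 4 applies because $H(0)=G$. After transposing if necessary,

$$H'=x\Lambda H_J\Lambda^{-1},\qquad\Lambda=\operatorname{diag}(\lambda_u),\quad\lambda_u\in K(t)^\times.$$

Each ratio $\lambda_u/\lambda_v=H'_{uv}/(xH_{uv})$ is regular at $t=0$. Scaling one $\lambda_u$ to $1$ thus makes all of them regular and nonzero there. After conjugating $H'$ over $K$, we may assume $\Lambda(0)=I$. Then $H'(0)=xG_J$, and

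$$x(\Lambda G_J\Lambda^{-1}-G_J)=(H'-H'(0))-x\Lambda T^\Omega_J\Lambda^{-1}$$

has rank at most $s+n=\rho$. Multiplying on the right by $\Lambda/x$ gives the matrix in Lemma 6, and $|J|\ge\nu-s\ge3\kappa$.

So $\lambda$ is constant on a set that misses fewer than $s+\kappa$ elements of $\Omega$. This set contains an index of every type. On one index of each type, the principal submatrix of $H'$ is $x(G'+T)$, where $G'$ is a submatrix of $G$. Hence $T(t)$ has order at most $s$, and Proposition 10 applies with $L=K(t)$ and $\tau=t$. ∎

## 4 Undecidability

The graphs of Lemma 7 have multiplier labels in $\Gamma\cup k_0$ and initial values in $\{0,1\}$. They are thus finite objects even when $k$ is uncountable, and the undecidability statements below already hold for these inputs.

**Theorem 13 (Closed graphs).** Let $k$ be a field.

1. If $k$ is algebraic over $k_0$, every cSFG is equivalent to one of cost zero.
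2. Otherwise there are a finite $\Gamma\subset k$ and an integer $S$ for which it is undecidable whether a given closed $\Gamma$-graph is equivalent to a $\Gamma$-graph of cost at most $S$.

*Proof.* (1) The output satisfies a linear recurrence with a monic characteristic polynomial $\chi$ over a finite extension $k_1$ of $k_0$. The algebra $k_1[X]/(\chi)$ is finite-dimensional over $k_0$, so $\chi$ divides a monic polynomial over $k_0$. The shift register for that polynomial, loaded with the first terms of the stream, has cost zero.

(2) Take $\theta$ transcendental and map each instance to graph (c) of Lemma 7. A solvable instance gives an equivalent $\Gamma$-graph of cost at most $S$. The converse is Lemma 11(ii) with Proposition 12. Now apply Theorem 3. ∎

**Theorem 14 (Open graphs).** For each prime field $k_0$ there are integers $N,s,S$ such that the following hold for every extension $k$ with $N\le[k:k_0]\le\infty$.

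1. It is undecidable whether a given SFG is equivalent to one of cost at most $s$, with arbitrary labels in $k$.
2. For some finite $\Gamma\subset k$, it is undecidable whether a given $\Gamma$-graph with one input and one output is equivalent to a $\Gamma$-graph of cost at most $S$.

*Proof.* Let $\theta$ be a transcendental element, or else a primitive element of a finite subextension of degree at least $N$. For (1), use graph (a) of Lemma 7. If it has an equivalent graph of cost at most $s$, then $T^*$ has order at most $s$ by Lemma 2. Proposition 10 applies with $L=k(x)$ and $\tau=t^*$, by (2). For part 2, use graph (b), Lemma 11(i) and Proposition 12. In both cases Lemma 7 gives the other implication. ∎

**Corollary 15.** Let $k=k_0(\theta)$ with $\theta$ transcendental, and let $\Gamma$ be as in Theorem 13. No algorithm using membership and equivalence queries returns a cheapest equivalent $\Gamma$-graph for every closed $\Gamma$-graph, even if it receives counterexamples.

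*Proof.* The field is computable, so both oracles can be simulated from a description of the target. Counting the proper multipliers in the answer would decide the problem in Theorem 13(2). ∎

The example in the introduction saved multipliers by adding one register. In general the number of extra registers has no computable bound.

**Corollary 16.** Let $k$ be finite with $[k:k_0]\ge N$. There is no computable $f$ such that every SFG with $v$ vertices has a cheapest equivalent graph with at most $f(v)$ registers.

*Proof.* A graph is determined up to equivalence by its proper labels, its initial values, and the matrix over $k_0$ describing one time step of the remaining wiring. Such a matrix comes from a graph exactly when its multiplier-to-multiplier block is acyclic. With cost at most $s$ and at most $f(v)$ registers there are finitely many choices, and equivalence is decidable by linear algebra. Trying them all would contradict Theorem 14(1). ∎

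## 5 Concluding Remarks

Closed signal flow graphs and one-letter weighted automata describe the same streams, but the correspondence helps only with minimising registers. A learner cannot also promise the fewest multipliers from a given set of labels.

Two cases are not settled here. For graphs with one output, our proof needs the fixed set $\Gamma$ to ensure that most ports occur once, and we do not know whether it can be dropped. Also, the threshold $N$ inherits the size of a universal Diophantine equation and is very large. It would be interesting to find the smallest finite field over which Theorem 14(1) holds.
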